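\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\X}{\mathsf{X}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathbf{Cov}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Linear Variance Bound for the Backward Particle Approximation of Feynman-Kac Formulae}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jasra proved that the backward particle approximation of a Feynman-Kac path measure satisfies a central limit theorem (CLT) and that, under a multiplicative drift condition, its asymptotic variance for additive functionals is at most linear in time. We give short, self-contained proofs of both theorems. The variance bound is reduced to one covariance inequality, which covers the past and the future together and follows from a one-step Lyapunov inequality. No filter stability theorem is invoked. The argument also removes the original hypothesis on the backward kernels and admits a larger class of functionals.
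\end{abstract}

\section{Introduction}

A Feynman-Kac model on a measurable space $\X$ consists of an initial law $\mu$, Markov kernels $(M_n)_{n\ge1}$ and bounded potentials $G_n:\X\to(0,\infty)$, $n\ge0$; see \cite{delmoral}. Its path measure at time $n$ is the probability
$$
\QQ_n(dx_{0:n})\ \propto\ \mu(dx_0)\prod_{p=1}^nG_{p-1}(x_{p-1})M_p(x_{p-1},dx_p),
$$
and the law of the last coordinate is written $\eta_n$. For a hidden Markov model, $\eta_n$ is the predictor and $\QQ_n$ is a smoothing distribution. One often wishes to integrate an additive functional $F_n(x_{0:n})=\sum_{p=0}^nf_p(x_p)$ against it.

The backward particle approximation $\QQ_n^N$ is built for this purpose from $N$ sequential Monte Carlo samples. Limit theorems for it, and error bounds under strong mixing conditions, are found in \cite{dds,dgmo,dubarry}. Jasra \cite{jasra} replaced strong mixing by the drift and local density conditions of Whiteley \cite{whiteley}, which can hold on non-compact spaces, together with a further condition (A3) on the backward kernels. We reprove his two theorems, in the following stronger forms.
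\begin{enumerate}
\item The CLT $\sqrt N[\QQ_n^N-\QQ_n](F_n)\Rightarrow\mathcal N(0,\sigma_n^2(F_n))$ holds for all $F_n\in L^2(\QQ_n)$, without a drift condition or (A3) (Theorem \ref{theo:clt}).
\item For additive functionals, $\sigma_n^2(F_n)$ is $\mathcal O(n)$ without (A3). The $f_p$ may grow like any power $\alpha<1/2$ of the Lyapunov function, in place of $\alpha<1/6$ (Theorem \ref{theo:var}).
\end{enumerate}

The second theorem is the main one. Its proof in \cite{jasra}, the only one we know under these conditions, splits the variance into a forward and a backward part. For each part it imports the uniform estimates of \cite{whiteley} and adapts the proof of that paper's stability theorem, which counts the joint visits of two paths to a level set. Later proofs of forward stability \cite{bcgm,dhj} apply a Harris-type contraction theorem to a triangular array of transformed Markov kernels. The recent time-uniform particle bounds of \cite{dgj} concern marginals and genealogical trees of time-homogeneous models.

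Two observations shorten the proof. First, $\sigma_n^2$ is built from conditional expectations under $\QQ_n$, and these are controlled by covariances. A covariance is symmetric in its two times, so there is no backward part to estimate. Second, the covariances decay because of the one-step inequality \eqref{eq:key}, which replaces both the counting of visits and the Harris theorem.

Several ingredients are borrowed. Removing a symmetric piece from a doubled kernel is the device of \cite{kv,dfmp}, also used in \cite{whiteley,jasra}. The weight in \eqref{eq:key} is modelled on the weight $1+\beta V$ of Hairer and Mattingly \cite{hm} and its non-conservative form in \cite{bcgm}. Interpolating from covariances to conditional expectations is classical for mixing sequences \cite{mcleish}. The conclusions of Lemmas \ref{lem:eta} and \ref{lem:h} are essentially due to Whiteley \cite{whiteley}; we prove them by scalar recursions, the first of which resembles the ratio estimates in \cite{cv,bcgm}. For the CLT we use the unbiased measures of \cite{dds} and the usual induction on time \cite{chopin,dgmo}.

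Section \ref{sec:prelim} fixes the setting. The two theorems are proved in Sections \ref{sec:clt} and \ref{sec:var}, and Section \ref{sec:ex} gives a model to which they apply although (A3) fails. All auxiliary results are proved in the two appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

All functions are measurable. For a weight $w\ge1$ put $\|\varphi\|_w=\sup|\varphi|/w$. As in \cite{jasra}, $M_n(x,dy)=H_n(x,y)\lambda(dy)$ for a $\sigma$-finite measure $\lambda$. Set
$$
k_n(x,y)=G_{n-1}(x)H_n(x,y),\qquad Q_n(x,dy)=k_n(x,y)\lambda(dy),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,
$$
with $Q_{n,n}$ the identity. Then $\eta_n=\Phi_n(\eta_{n-1})$, where $\Phi_n(\eta)=\eta Q_n/\eta(G_{n-1})$.

The symbols $\E$, $\cov$ and $\|\cdot\|_{L^s}$ refer to a path $X_{0:n}$ with law $\QQ_n$, whereas $\EE$ refers to the particle system. We call the model \emph{normalized} if $\eta_p(G_p)=1$ for all $p$. Dividing each $G_p$ by $\eta_p(G_p)$ achieves this, and changes neither $\QQ_n$, nor the algorithm, nor the quantities $\QQ_n^N$, $h_{p,n}$ and $\sigma_n^2$ defined below.

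\subsection{Algorithm and Estimate}\label{sec:algo}

The particles $\xi_0^1,\dots,\xi_0^N$ are i.i.d.\ with law $\mu$. Given the $\sigma$-field $\mathscr F_{n-1}^N$ of the earlier generations, $\xi_n^1,\dots,\xi_n^N$ are i.i.d.\ with law $\Phi_n(\eta_{n-1}^N)$, where $\eta_p^N=N^{-1}\sum_i\delta_{\xi_p^i}$. The backward kernel
$$
M_{p,\eta}(y,dx)=\frac{\eta(dx)k_p(x,y)}{\eta(k_p(\cdot,y))}
$$
is defined for $\Phi_p(\eta)$-almost every $y$. Bayes' formula gives $\QQ_n(dx_{0:n})=\eta_n(dx_n)\prod_{p=1}^nM_{p,\eta_{p-1}}(x_p,dx_{p-1})$, and $\QQ_n^N$ is obtained by substituting $\eta_p^N$ for every $\eta_p$.

We record one step of the algorithm in terms of $\Gamma_n^N=Z_n^N\QQ_n^N$, where $Z_n^N=\prod_{p<n}\eta_p^N(G_p)\le\prod_{p<n}\sup G_p$. For $n\ge1$ and bounded $F$ on $\X^{n+1}$, let
$$
F^y(x_{0:n-1})=k_n(x_{n-1},y)F(x_{0:n-1},y),\qquad TF=\int F^y\lambda(dy),\qquad u_F^N(y)=\Gamma_{n-1}^N(F^y).
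$$
By the definitions, $\lambda(u_1^N)=Z_n^N$, the $\xi_n^i$ have conditional density $u_1^N/Z_n^N$, and
$$
\Gamma_n^N(F)=\frac1N\sum_{i=1}^NZ_n^N\,\frac{u_F^N(\xi_n^i)}{u_1^N(\xi_n^i)}.
$$
Given $\mathscr F_{n-1}^N$, the summands are i.i.d.\ and are bounded by a constant independent of $N$. With $0/0=0$, their conditional mean and variance are
\begin{equation}\label{eq:step}
\lambda(u_F^N)=\Gamma_{n-1}^N(TF)\qquad\text{and}\qquad
s_N^2=\lambda(u_1^N)\,\lambda\big((u_F^N)^2/u_1^N\big)-\lambda(u_F^N)^2 .
\end{equation}

\subsection{Assumptions}

Let $V:\X\to[1,\infty)$, $v=e^V$, $C_d=\{V\le d\}$ and $\underline d\ge1$. We keep the numbering of \cite{jasra}. Our (A1) and (A4) retain only what we need from the conditions of the same names there, and are implied by them.
\begin{itemize}
\item[\textbf{(A1)}] There are $\delta\in(0,1)$ and $b<\infty$ with $Q_n(v)\le b\,v^{1-\delta}$ for all $n\ge1$.
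\item[\textbf{(A2)}] $\mu(v)<\infty$.
\item[\textbf{(A4)}] For each $d\ge\underline d$, $0<\lambda(C_d)<\infty$ and there is $\epsilon_d^->0$ with $k_n\ge\epsilon_d^-$ on $C_d^2$ for all $n\ge1$.
\item[\textbf{(A5)}] For each $d\ge\underline d$ there is $\epsilon_d^+<\infty$ with $k_n\le\epsilon_d^+$ on $C_d^2$ for all $n\ge1$.
\item[\textbf{(A6)}] $\sup_{n,x}G_n(x)<\infty$.
\end{itemize}
The remaining condition of \cite{jasra}, which we never assume, is
\begin{itemize}
\item[\textbf{(A3)}] For every $\alpha\in(0,1/2)$, $k_n(x,y)/\eta_{n-1}(k_n(\cdot,y))\le c(\alpha)v(x)^\alpha v(y)^\alpha$ for all $n,x,y$.
\end{itemize}

\section{Central Limit Theorem}\label{sec:clt}

For $0\le p\le n$ let $h_{p,n}=Q_{p,n}(1)/\eta_pQ_{p,n}(1)$ and
$$
D_{p,n}(F)(x_p)=\int F(x_{0:n})\prod_{q=1}^pM_{q,\eta_{q-1}}(x_q,dx_{q-1})\prod_{q=p+1}^nQ_q(x_{q-1},dx_q).
$$
The variance considered in \cite{dds,jasra} is
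$$
\sigma_n^2(F)=\sum_{p=0}^n\eta_p\bigg(h_{p,n}^2\Big\{\frac{D_{p,n}(F)}{D_{p,n}(1)}-\frac{\eta_pD_{p,n}(F)}{\eta_pD_{p,n}(1)}\Big\}^2\bigg).
$$
Under $\QQ_n$ the coordinate $X_p$ has law $h_{p,n}(x)\eta_p(dx)$, and the two fractions are $\E[F\mid X_p]$ and $\E[F]$. Thus
\begin{equation}\label{eq:sigma}
\sigma_n^2(F)=\sum_{p=0}^n\E\Big[h_{p,n}(X_p)\big(\E[F\mid X_p]-\E[F]\big)^2\Big].
\end{equation}

The next result contains \cite[Theorem 3.1]{jasra}. It uses none of (A1)--(A6), only the standing requirement that each $G_n$ be positive and bounded.

\begin{theorem}\label{theo:clt}
For every $n\ge0$ and $F\in L^2(\QQ_n)$, as $N\to\infty$,
$$
\sqrt N[\QQ_n^N-\QQ_n](F)\Rightarrow\mathcal N(0,\sigma_n^2(F)).
$$
\end{theorem}

\begin{proof}
Normalize the model, so that $\QQ_{n-1}(TF)=\QQ_n(F)=\eta_pD_{p,n}(F)$. We show that
\begin{equation}\label{eq:clt}
S_n^N(F):=\sqrt N[\Gamma_n^N-\QQ_n](F)\Rightarrow\mathcal N(0,\tau_n^2(F)),\qquad
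\tau_n^2(F):=\sum_{p=0}^n\var_{\eta_p}(D_{p,n}(F)).
\end{equation}
This suffices. Indeed, we may centre $F$ so that $\QQ_n(F)=0$; then $\tau_n^2(F)=\sigma_n^2(F)$ and $\sqrt N\QQ_n^N(F)=S_n^N(F)/\Gamma_n^N(1)$, and the denominator tends to $1$ in probability by Lemma \ref{lem:lln}.

For bounded $F$ we use induction on $n$, the case $n=0$ being the i.i.d.\ CLT. Let $n\ge1$, scale so that $|F|\le1$, and put $u_F(y)=\QQ_{n-1}(F^y)$. Note that $u_1$ is the density of $\eta_n$. Wherever $u_1(y)<\infty$, Lemma \ref{lem:lln} shows that $\EE|u_F^N(y)-u_F(y)|$ tends to zero and is at most $2u_1(y)$. Dominated convergence gives $\EE\lambda(|u_F^N-u_F|)\to0$, and likewise with $1$ in place of $F$. The map $(a,z)\mapsto a^2/z$ is Lipschitz on the cone $\{|a|\le z\}$, so by \eqref{eq:step}
$$
s_N^2\longrightarrow s^2:=\lambda(u_F^2/u_1)-\lambda(u_F)^2=\var_{\eta_n}(D_{n,n}(F))
$$
in probability. As the summands of $\Gamma_n^N(F)$ are bounded and conditionally i.i.d.,
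$$
\EE\Big[e^{it\{S_n^N(F)-S_{n-1}^N(TF)\}}\,\Big|\,\mathscr F_{n-1}^N\Big]
=\Big(1-\frac{t^2s_N^2}{2N}+\mathcal O(N^{-3/2})\Big)^N\longrightarrow e^{-t^2s^2/2}
$$
in probability, and hence in mean. Therefore $\EE e^{itS_n^N(F)}-e^{-t^2s^2/2}\,\EE e^{itS_{n-1}^N(TF)}\to0$. Since $TF$ is bounded and $D_{p,n-1}(TF)=D_{p,n}(F)$ for $p<n$, the induction is complete.

Finally, $F\mapsto\EE e^{itS_n^N(F)}$ is Lipschitz on $L^2(\QQ_n)$, uniformly in $N$, by Lemma \ref{lem:lln}. The seminorm $\tau_n$ is also continuous there, because $D_{p,n}(F)^2\le D_{p,n}(1)D_{p,n}(F^2)$ and $D_{p,n}(1)$ is bounded. Bounded functions are dense, so \eqref{eq:clt} holds on $L^2(\QQ_n)$.
\end{proof}

\section{Control of the Asymptotic Variance}\label{sec:var}

Here and in Appendix \ref{app:var}, $c$ is a finite positive constant whose value may change. It depends only on $\mu(v)$, the constants in (A1) and (A4)--(A6), and the exponents that have been fixed. It never depends on a time index.

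\begin{theorem}\label{theo:var}
Assume (A1), (A2) and (A4)--(A6), and let $\alpha\in(0,1/2)$. There is $c<\infty$ such that, for every $n\ge0$ and every $F_n(x_{0:n})=\sum_{p=0}^nf_p(x_p)$ with $\|f\|_{v^\alpha}:=\sup_p\|f_p\|_{v^\alpha}<\infty$, we have $F_n\in L^2(\QQ_n)$ and
$$
\sigma_n^2(F_n)\le c\sum_{p=0}^n\|f_p\|_{v^\alpha}^2\le c\,\|f\|_{v^\alpha}^2\,(n+1).
$$
\end{theorem}

\begin{proof}
Fix $2<s<t<1/\alpha$. By Lemmas \ref{lem:eta} and \ref{lem:h}, $\eta_p(v)\le c$ and $h_{p,n}\le c(a)v^a$ for arbitrarily small $a>0$. Since $X_p$ has law $h_{p,n}\,d\eta_p$ and $\alpha t<1$, it follows that
\begin{equation}\label{eq:moments}
\|v(X_p)^\alpha\|_{L^t}\le c,\qquad \|h_{p,n}(X_p)\|_{L^{s/(s-2)}}\le c .
\end{equation}
In particular $F_n\in L^2(\QQ_n)$.

For $0\le p,q\le n$, in either order, let $\Delta_{p,q}=\E[f_q(X_q)\mid X_p]-\E[f_q(X_q)]$. Its sign is a bounded function of $X_p$. Hence Proposition \ref{prop:cov} and \eqref{eq:moments} give, respectively,
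$$
\|\Delta_{p,q}\|_{L^1}=\cov\big(\operatorname{sgn}\Delta_{p,q},\,f_q(X_q)\big)\le c\rho^{|p-q|}\|f_q\|_{v^\alpha},
\qquad
\|\Delta_{p,q}\|_{L^t}\le c\|f_q\|_{v^\alpha}.
$$
Define $\theta\in(0,1)$ by $1/s=\theta+(1-\theta)/t$. By H\"older's inequality, $\|\Delta_{p,q}\|_{L^s}\le c\rho^{\theta|p-q|}\|f_q\|_{v^\alpha}$. Now apply the H\"older, Minkowski and Cauchy-Schwarz inequalities, in that order, to \eqref{eq:sigma}:
\[
\sigma_n^2(F_n)\le c\sum_{p=0}^n\Big\|\sum_{q=0}^n\Delta_{p,q}\Big\|_{L^s}^2
\le c\sum_{p=0}^n\Big(\sum_{q=0}^n\rho^{\theta|p-q|}\|f_q\|_{v^\alpha}\Big)^2
\le c\sum_{q=0}^n\|f_q\|_{v^\alpha}^2 .\qedhere
\]
\end{proof}

\begin{rem}
The constant for $\alpha=1/6$ serves the whole range $\alpha<1/6$ of \cite[Theorem 4.1]{jasra}. The arXiv statement of that theorem needs two small corrections, both made above. The norm of $f$ must be squared, since $\sigma_n^2$ is quadratic in $f$. Also, $c$ must be allowed to depend on $\mu$, as it does in the original proof. To see this, take $\X=\mathbb R$, $V(x)=1+|x|$, $G_n\equiv1$ and $M_n(x,\cdot)=\mathcal N(0,1)$. The constants in (A1) and (A3)--(A6) do not involve $\mu$, yet $F_n=f_0(x_0)$ has $\sigma_n^2(F_n)=\var_\mu(f_0)$. Taking $f_0=v^\alpha$ in this model also shows that no $\alpha>1/2$ is admissible under (A2).
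\end{rem}

\section{An Example}\label{sec:ex}

Let $\X=\mathbb R$, $\mu=\mathcal N(0,1)$ and $M_n(x,\cdot)=\mathcal N(\beta x,1)$ with $0<|\beta|<1$. Take the binary observation model of \cite[Section 3.1.1]{whiteley}, so that $G_n(x)=1/(1+e^{\pm x})$, the sign being determined by the $n$-th observation. With $V(x)=1+|x|$ we have $Q_n(v)\le c\,v^{|\beta|}$, which is (A1), and (A2) and (A6) are clear. Each $k_n$ is one of two positive continuous functions, so (A4) and (A5) hold with $\underline d=2$. Both theorems therefore apply, for every observation sequence, whenever the $f_p$ are bounded by a common polynomial in $|x|$.

In this model no choice of $V$ satisfies both (A2) and (A3). Indeed, $\frac12e^{-|x|}\le G_0(x)\le1$ gives
$$
\frac{k_1(x,\beta x)}{\mu(k_1(\cdot,\beta x))}\ge\frac12\,e^{\beta^2x^2/4-|x|}.
$$
Under (A3), the power $1/(2\alpha)$ of the right side would be at most a multiple of $v(x)^{1/2}v(\beta x)^{1/2}$. This function is $\mu$-integrable by (A2), Cauchy-Schwarz and $\mathcal N(0,\beta^2)\le|\beta|^{-1}\mu$. For small $\alpha$ that is a contradiction.

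\appendix

\section{A Technical Result for the Central Limit Theorem}

\begin{lem}\label{lem:lln}
In a normalized model, for each $n\ge0$:
\begin{itemize}
\item[(i)] $\EE\Gamma_n^N(F)=\QQ_n(F)$ for $F\in L^1(\QQ_n)$;
\item[(ii)] $N\,\EE|\Gamma_n^N(F)-\QQ_n(F)|^2\le c(n)\QQ_n(F^2)$ for $F\in L^2(\QQ_n)$, with $c(n)$ independent of $N$ and $F$;
\item[(iii)] $\EE|\Gamma_n^N(F)-\QQ_n(F)|\to0$ as $N\to\infty$, for $F\in L^1(\QQ_n)$.
\end{itemize}
\end{lem}

\begin{proof}
It is enough to prove (i) and (ii) for bounded $F$, since truncation extends them by monotone convergence and Fatou's lemma. Both are clear for $n=0$, and (i) follows by induction from \eqref{eq:step} and $\QQ_{n-1}(TF)=\QQ_n(F)$.

By \eqref{eq:step}, the left side of (ii) is $\EE s_N^2$ plus the same quantity for $TF$ at time $n-1$. Cauchy-Schwarz gives $(u_F^N)^2\le u_1^Nu_{F^2}^N$ and $(TF)^2\le(\sup G_{n-1})\,T(F^2)$. Since $Z_n^N$ is bounded and $\EE\lambda(u^N_{F^2})=\QQ_n(F^2)$, both $\EE s_N^2$ and $\QQ_{n-1}((TF)^2)$ are at most $c(n)\QQ_n(F^2)$. So (ii) follows by induction.

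For bounded $F$, (iii) follows from (ii). It extends by density, because the expectation is at most $2\QQ_n(|F|)$ by (i).
\end{proof}

\section{Proofs for the Asymptotic Variance}\label{app:var}

Assume (A1), (A2) and (A4)--(A6) throughout. Fix $n$ and write $h_p=h_{p,n}$.

\subsection{Controlling the Marginals}

\begin{lem}\label{lem:eta}
Let $r=\max\{\underline d,\log(2\mu(v))\}$. For all $p\ge0$ we have $\eta_p(v)\le c$, $\eta_p(C_r)\ge1/c$ and $\eta_p(G_p)\ge1/c$.
\end{lem}

\begin{proof}
Markov's inequality gives $\mu(C_r)\ge1/2$. For $d\ge r$, (A4) gives $Q_{p+1}(\I_{C_r})\ge\kappa_d\I_{C_d}$ with $\kappa_d=\epsilon_d^-\lambda(C_r)>0$. Choose $d\ge r$ with $be^{-\delta d}\le\kappa_r/2$. Then $Q_{p+1}(v)\le\frac12\kappa_rv+be^d\I_{C_d}$ by (A1), and so
$$
\frac{\eta_{p+1}(v)}{\eta_{p+1}(C_r)}
=\frac{\eta_pQ_{p+1}(v)}{\eta_pQ_{p+1}(\I_{C_r})}
\le\frac{\frac12\kappa_r\eta_p(v)}{\kappa_r\eta_p(C_r)}+\frac{be^d\eta_p(C_d)}{\kappa_d\eta_p(C_d)}
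=\frac12\,\frac{\eta_p(v)}{\eta_p(C_r)}+\frac{be^d}{\kappa_d}.
$$
These ratios are therefore bounded. The first two claims follow because $\eta_p(C_r)\le1\le\eta_p(v)$, and the third because $\eta_p(G_p)=\eta_pQ_{p+1}(1)\ge\kappa_r\eta_p(C_r)$.
\end{proof}

By this lemma and (A6), normalizing the model preserves the assumptions, with new constants of the permitted kind. \emph{From now on the model is normalized}, so that
$$
h_{p-1}=Q_p(h_p),\qquad \eta_p(h_p)=1,\qquad h_n=1 .
$$
H\"older's inequality, (A1) and (A6) provide a constant $c_0$ with
\begin{equation}\label{eq:drift}
Q_p(v^a)\le Q_p(v)^aQ_p(1)^{1-a}\le c_0\,v^{a(1-\delta)},\qquad 0\le a\le1 .
\end{equation}

\begin{lem}\label{lem:h}
For each $a\in(0,1/2]$, $h_p\le c(a)v^a$ for $0\le p\le n$. Moreover, there is a constant $d_0\ge r$, independent of $n$, such that $\lambda(h_p\I_{C_d})\ge1/(2\epsilon_d^+)$ for $d\ge d_0$ and $1\le p\le n$.
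\end{lem}

\begin{proof}
Let $d\ge r$. For every $x$,
$$
\int Q_p(x,dy)\,v(y)^a\,\I_{\{(x,y)\notin C_d^2\}}\le c_0e^{-a\delta d}v(x)^a .
$$
For $x\notin C_d$ this is immediate from \eqref{eq:drift}. For $x\in C_d$ the integral is at most $e^{-a\delta d}Q_p(v^{a(1+\delta)})(x)$, and \eqref{eq:drift} applies again. Put $\ell_p=\lambda(h_p\I_{C_d})$ and $m_p=\|h_p\|_{v^a}$; these are finite because $h_p$ is bounded. Splitting $h_{p-1}=Q_p(h_p)$ according to whether $(x,y)\in C_d^2$, we obtain
\begin{equation}\label{eq:sandwich}
\epsilon_d^-\ell_p\,\I_{C_d}\ \le\ h_{p-1}\ \le\ \epsilon_d^+\ell_p+c_0e^{-a\delta d}m_p\,v^a .
\end{equation}
Integrating the left inequality against $\eta_{p-1}$ gives $\ell_p\le c/\epsilon_d^-$, by Lemma \ref{lem:eta}. For one fixed $d$ with $c_0e^{-a\delta d}\le1/2$, the right inequality then gives $m_{p-1}\le c+m_p/2$. As $m_n\le1$, the first claim follows.

Now take $a=1/2$ and any $d\ge r$, and integrate the right inequality against $\eta_{p-1}$. This yields $1\le\epsilon_d^+\ell_p+ce^{-\delta d/2}$ with $c$ independent of $d$, which proves the second claim.
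\end{proof}

\subsection{Controlling the Covariances}

\begin{prop}\label{prop:cov}
Let $\alpha\in(0,1/2)$. There are constants $c<\infty$ and $\rho\in(0,1)$, independent of $n$, such that for $0\le p,q\le n$ and $|\varphi|,|\psi|\le v^\alpha$,
$$
\big|\cov(\varphi(X_p),\psi(X_q))\big|\le c\rho^{|p-q|}.
$$
\end{prop}

\begin{proof}
By symmetry assume $p\le q$. The pair $(X_p,X_q)$ has law $\eta_p(dx)Q_{p,q}(x,dy)h_q(y)$. Write $\overline Q_j=Q_j\otimes Q_j$ and $W=v^{1/2}\otimes v^{1/2}$. Introducing an independent copy of the pair, we find
\begin{equation}\label{eq:cov}
\cov(\varphi(X_p),\psi(X_q))=\iint\eta_p(dx)\eta_p(dx')\,\varphi(x)\,\overline Q_{p+1}\cdots\overline Q_q(A)(x,x'),
\end{equation}
where $A(y,y')=h_q(y)h_q(y')\{\psi(y)-\psi(y')\}$. The function $A$ is antisymmetric, and $|A|\le cW$ by Lemma \ref{lem:h} with $a=1/2-\alpha$.

Fix $d\ge d_0$ with $c_0^2e^{-\delta d/2}\le1/2$, and define
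$$
L(x,dy)=\epsilon_d^-\,\I_{C_d}(x)\I_{C_d}(y)\lambda(dy),\qquad R_j=\overline Q_j-L\otimes L .
$$
By (A4), $0\le R_j\le\overline Q_j$. The kernel $\overline Q_j$ preserves the class of antisymmetric functions of finite $W$-norm, and $L\otimes L$ annihilates this class. So each $\overline Q_j$ in \eqref{eq:cov} may be replaced by $R_j$.

We have $\overline Q_j(W)\le c_0^2W^{1-\delta}$ by \eqref{eq:drift}, with $W\le e^d$ on $C_d^2$ and $W\ge e^{d/2}$ elsewhere. Also $L(h_j)\ge\varepsilon\I_{C_d}$ by Lemma \ref{lem:h}, where $\varepsilon=\epsilon_d^-/(2\epsilon_d^+)$. Hence, for $1\le j\le n$,
$$
R_j(W)\le\tfrac12W+c_0^2e^d\,\I_{C_d^2},\qquad
R_j(h_j\otimes h_j)\le h_{j-1}\otimes h_{j-1}-\varepsilon^2\,\I_{C_d^2}.
$$
The two indicators cancel for the weight $U_j=W+c_0^2e^d\varepsilon^{-2}\,h_j\otimes h_j$. By Lemma \ref{lem:h}, $W\le U_j\le c_1W$ for a constant $c_1\ge1$. With $\rho=1-1/(2c_1)$ we conclude that
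\begin{equation}\label{eq:key}
R_j(U_j)\le U_{j-1}-\tfrac12W\le\rho\,U_{j-1}.
\end{equation}
Since $|A|\le cU_q$, iteration gives $|R_{p+1}\cdots R_q(A)|\le c\rho^{q-p}U_p\le c\rho^{q-p}W$. Thus \eqref{eq:cov} is at most $c\rho^{q-p}\eta_p(v)^2$ in absolute value, and Lemma \ref{lem:eta} completes the proof.
\end{proof}

\end{document}
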